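# Smoothing Schedules for Trace Norm Minimization by Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider iteratively reweighted least squares for the trace norm, the alternating algorithm used in multi-task feature learning and low-rank recovery. Its weights are smoothed by a parameter that has to be driven to zero. We prove that a nonincreasing schedule reaches the optimum of every convex problem if and only if its sum diverges. For summable schedules, failure is generic: on almost every least-squares problem with a nonzero, rank-deficient solution, and from almost every initialization, the objective stalls strictly above its minimum although all iterates have full rank. This covers geometric schedules and the unsmoothed algorithm, and it implies that the exponent in the rate $1/k$ cannot be improved. We also show that the unsmoothed algorithm fails from an open set of initializations on noiseless Gaussian measurements, in a regime where the convex program is exact.

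## 1. Introduction

The trace norm is the standard convex penalty for learning a matrix of low rank. One of the simplest ways to minimize it is iteratively reweighted least squares (IRLS), which alternates between a ridge regression and a closed-form update of a weight matrix.

In multi-task learning, for instance, the weight matrix describes features shared by the tasks, and the iteration is that of Argyriou et al. (2008). In compressed sensing, it was studied by Fornasier et al. (2011) and Mohan and Fazel (2012). More recently, Radhakrishnan et al. (2025) showed that linear recursive feature machines, a model of feature learning in neural networks, reparametrize iterations of this type.

The weights are usually smoothed by a parameter $\varepsilon$. For fixed $\varepsilon>0$, the algorithm minimizes a perturbed objective (Argyriou et al., 2008). To solve the original problem, $\varepsilon$ must tend to zero, and a common choice is to divide it by a constant at each step (Mohan and Fazel, 2012; Lu et al., 2015). The matrix guarantees known to us for vanishing smoothing concern linear constraints with a null space property, and they adapt $\varepsilon$ to the iterates (Fornasier et al., 2011; Mohan and Fazel, 2012). They parallel results for sparse vectors (Daubechies et al., 2010; Kümmerle et al., 2021). They leave open which schedules are correct for general problems.

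One might expect every schedule to work. Without smoothing, the range of the weight matrix cannot grow, so an iterate that loses rank may be trapped (Argyriou et al., 2008). Any positive smoothing removes this obstruction, and a random initialization generically avoids it. For the $\ell_1$-norm, Straszak and Vishnoi (2016, Conjecture 3.2) accordingly conjectured that unsmoothed IRLS succeeds from almost every starting point.

In this paper, we determine exactly which schedules are correct for the trace norm, and we show that this expectation is false for matrices. After describing the algorithm in Section 2, we prove in Section 3 that the condition $\sum_k\varepsilon_k=\infty$ is necessary and sufficient. When it fails and the solution has low rank, it is the *successful* initializations that form a null set. In Section 4, we refute the matrix analogue of the Straszak–Vishnoi conjecture for Gaussian measurements.

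**Notation.** We write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for singular values, and $\|W\|$, $\|W\|_F$, $\|W\|_*$ for the operator, Frobenius and trace norms. The Euclidean norm of a vector is $|\cdot|$. A $d\times d$ matrix also denotes the operator of left multiplication on $\mathbb R^{d\times T}$. The $j$-th exterior power $\Lambda^jW$ has operator norm $\sigma_1(W)\cdots\sigma_j(W)$. "Almost every" refers to Lebesgue measure.

## 2. Reweighted Risk Minimization

Let $2\le d\le T$, and let $L:\mathbb R^{d\times T}\to[0,\infty]$ be closed, proper and convex. We study
$$\min_W\ F(W)=L(W)+\|W\|_*, \tag{1}$$
where the regularization parameter is absorbed into $L$. We denote by $F^*$ the minimum and by $W^*$ a minimizer.

Given observations $(A_i,y_i)\in\mathbb R^{d\times T}\times\mathbb R$, $i=1,\dots,m$, let $\mathcal AW=(\langle A_i,W\rangle)_i$. The main cases are the following.

- **Least squares:** $L(W)=\frac12|y-\mathcal AW|^2$.
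- **Multi-task regression:** the same loss, where each $A_i$ has a single nonzero column.
- **Exact recovery:** $L$ is zero on $\{\mathcal AW=y\}$ and infinite elsewhere.

A *schedule* is a sequence $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$ that tends to zero and is fixed in advance. Starting from $D_0\succ0$, IRLS computes
$$W_k=\arg\min_W\ L(W)+\tfrac12\langle W,D_{k-1}^{-1}W\rangle,\qquad D_k=(W_kW_k^\top+\varepsilon_k^2I)^{1/2}. \tag{2}$$
The zero schedule is allowed. On all trajectories in our results, every $D_k$ is positive definite, so that (2) is well defined. On such trajectories $F(W_k)$ has a limit (see Appendix A), and the question is whether this limit is $F^*$.

## 3. Schedules and Convergence

We first give a sufficient condition on the schedule. We then show that it is necessary for generic low-rank problems, and derive consequences for the rate of convergence.

### 3.1 Divergent Schedules

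The first result adapts the standard analysis for fixed smoothing (see, e.g., Beck, 2015). It is proved in Appendix A.

**Proposition 1 (Sufficient condition).** *If $\sum_k\varepsilon_k=\infty$, then $F(W_k)\to F^*$ for every $L$ and every $D_0\succ0$. If $L$ is $\mu$-strongly convex and $\varepsilon_k=8/(\mu(k+3))$, then $F(W_k)-F^*=O(1/k)$.*

### 3.2 Summable Schedules

We now consider least squares. The matrix $\Xi^*=\mathcal A^*(y-\mathcal AW^*)$ is a subgradient of the trace norm at $W^*$. If $W^*$ has rank $r$, the $r$ largest singular values of $\Xi^*$ therefore equal one. We call the problem *nondegenerate* if $W^*$ is unique and the other $d-r$ singular values lie in $(0,1)$. This is a generic property (see Appendix B).

**Proposition 2.** *For every $m$, almost every data set $(A_i,y_i)_{i\le m}$ gives a nondegenerate problem. The same holds for almost every $y$ when $\mathcal A$ is fixed and injective.*

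Our main result is the following (see proof in Appendix C).

**Theorem 3 (Necessary condition).** *Consider a nondegenerate least-squares problem with $0<\operatorname{rank}W^*<d$, and a schedule with $\sum_k\varepsilon_k<\infty$. For almost every $D_0\succ0$, all iterates $W_k$ have rank $d$, and*
$$\lim_{k\to\infty}F(W_k)>F^*.$$

The assumptions hold, for example, when $L(W)=\frac12\|W-Y\|_F^2$ and $Y$ has singular values on both sides of $1$, none of them equal to $0$ or $1$. Hence *a schedule solves every problem of the form (1) if and only if it is not summable*.

Intuitively, the leading left singular subspace of $W_k$ can only turn by an angle proportional to the small eigenvalues of $D_k$. Near a low-rank solution, these eigenvalues are summable whenever the schedule is, and the subspace freezes. The proof shows that it almost never freezes in the right position. The main difficulty is that the update of the small eigenvalues and their eigenvectors need not be a contraction. Lemma 8 shows that long compositions of these updates do contract.

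### 3.3 Isotropic Initialization

Theorem 3 does not cover the usual choice $D_0=cI$. This choice does not rescue any summable schedule, as the next result shows (see Appendix D).

**Proposition 4.** *For every summable schedule and every $c>0$, there is a multi-task regression problem with $d=T=2$ on which the iterates started from $D_0=cI$ are all invertible and satisfy $\|W_k-W^*\|_F\ge\frac12\|W^*\|_F>0$ for all $k$.*

### 3.4 Rates of Convergence

Smoothing keeps the subspace mobile, but it also biases the iterates. These two effects lead to a lower bound (see Appendix C).

**Corollary 5.** *Consider a nondegenerate least-squares problem with $0<\operatorname{rank}W^*<d$. For every schedule and almost every $D_0\succ0$,*
$$\sum_k\big(F(W_k)-F^*\big)=\infty.$$

In particular, no schedule gives linear convergence, or a rate $O(k^{-1-\gamma})$ with $\gamma>0$, on a set of initializations of positive measure. The exponent in Proposition 1 is thus optimal.

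## 4. Exact Recovery

We turn to noiseless Gaussian measurements of a $d\times d$ matrix $W^\natural$ of rank $r$. There is a universal constant $C$ such that, if $m\ge Crd$, then $W^\natural$ is the unique solution of (1) with probability tending to one as $d\to\infty$ (Candès and Plan, 2011). The unsmoothed algorithm can still fail in this regime (see proof in Appendix E).

**Theorem 6.** *Let $T=d\to\infty$ and $d\le m=o(d^{3/2})$. Let $W^\natural$ be deterministic with $1\le\operatorname{rank}W^\natural\le d/2$, let the $A_i$ have independent standard Gaussian entries, and let $y=\mathcal AW^\natural$. Consider exact recovery with the zero schedule. With probability tending to one, there is a nonempty open set of initializations $D_0\succ0$ from which all iterates are invertible and satisfy*
$$\|W_k-W^\natural\|_F\ge\|W^\natural\|_F .$$

Thus, whenever $Crd\le m=o(d^{3/2})$, the convex program recovers the target, while the initializations from which IRLS fails to solve it have positive measure.

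## 5. Conclusion

We have shown that divergence of $\sum_k\varepsilon_k$ is the exact condition under which IRLS minimizes trace norm regularized objectives. For summable schedules, generic low-rank least-squares problems are solved only from a null set of initializations.

Our results concern schedules fixed in advance and the one-sided weights in (2). They do not cover adaptive smoothing, or the two-sided weights of Kümmerle and Sigl (2018). For Gaussian exact recovery, we have proved failure on an open set of initializations, and the behavior from $D_0=I$ remains to be determined.

## Appendix A. Proof of Proposition 1

Let $h_\varepsilon(W)=\operatorname{tr}(WW^\top+\varepsilon^2I)^{1/2}=\|[W,\varepsilon I]\|_*$. This function is convex in $W$ and nondecreasing in $\varepsilon$, and $0\le h_\varepsilon(W)-\|W\|_*\le d\varepsilon$. When $D_k\succ0$, the quadratic
$$q_k(W)=\tfrac12\operatorname{tr}\big(D_k^{-1}(WW^\top+\varepsilon_k^2I)\big)+\tfrac12\operatorname{tr}D_k$$
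majorizes $h_{\varepsilon_k}$, with equality at $W_k$. Indeed, the difference is $\frac12\|D_k^{-1/2}(M-D_k)\|_F^2$, where $M=(WW^\top+\varepsilon_k^2I)^{1/2}$.

Put $\Delta_k=L(W_k)+h_{\varepsilon_k}(W_k)-F^*\ge0$. By (2),
$$\Delta_{k+1}\le\min_W\{L(W)+q_k(W)\}-F^*\le\Delta_k. \tag{3}$$
Hence, for any schedule, the iterates are bounded and $F(W_k)$ converges.

Now assume that all $\varepsilon_k$ are positive. The functions $q_k$ and $h_{\varepsilon_k}$ have the same gradient at $W_k$, and $D_k^{-1}\preceq\varepsilon_k^{-1}I$. By convexity,
$$q_k(W)\le h_{\varepsilon_k}(W)+\|W-W_k\|_F^2/(2\varepsilon_k).$$
Taking $W=W_k+t(W^*-W_k)$ in (3), with $t\in[0,1]$, gives
$$\Delta_{k+1}\le(1-t)\Delta_k+td\varepsilon_k+\frac{t^2}{2\varepsilon_k}\|W_k-W^*\|_F^2. \tag{4}$$

Suppose that $\Delta_k\downarrow\Delta>0$, and let $b>0$ bound $\|W_k-W^*\|_F^2$. For large $k$, the choice $t=\varepsilon_k\Delta/b$ gives $\Delta_{k+1}\le\Delta_k-\varepsilon_k\Delta^2/(4b)$. This is impossible if $\sum_k\varepsilon_k=\infty$.

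In the strongly convex case, $\|W_k-W^*\|_F^2\le2\Delta_k/\mu$. Taking $t=\mu\varepsilon_k/2$ in (4) yields
$$\Delta_{k+1}\le\Big(1-\frac2{k+3}\Big)\Delta_k+\frac{32d}{\mu(k+3)^2}.$$
By induction, $\Delta_k\le\max\{4\Delta_1,32d/\mu\}/(k+3)$. ∎

## Appendix B. Proof of Proposition 2

We use Minty's parametrization of the subdifferential; for related genericity results, see Drusvyatskiy and Lewis (2011). Let $w(Y)$ be obtained by soft-thresholding the singular values of $Y$ at level one, and let $\xi(Y)=Y-w(Y)$. Both maps are Lipschitz. For any minimizer, $Y=W^*+\Xi^*$ satisfies $W^*=w(Y)$ and $\Xi^*=\xi(Y)$. The condition on singular values holds unless $Y$ has a singular value in $\{0,1\}$, and such $Y$ form a null set.

The residual $e=y-\mathcal AW^*$ is the same for all minimizers. It vanishes only if $\Xi^*=0$, in which case $W^*=0$ and $y=0$. By symmetry, it suffices to treat data with $e_1\ne0$. These data are the images of $(Y,e,A_2,\dots,A_m)$ under
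$$A_1=\frac1{e_1}\Big(\xi(Y)-\sum_{i\ge2}e_iA_i\Big),\qquad y_i=e_i+\langle A_i,w(Y)\rangle .$$
This map is locally Lipschitz between spaces of equal dimension, so it sends null sets to null sets. By the area formula, almost every point has at most countably many preimages. Data with two minimizers have a segment of minimizers, hence uncountably many preimages. This proves the first claim.

If $\mathcal A$ is injective, the minimizer is unique and $\mathcal A^*y=\mathcal A^*\mathcal Aw(Y)+\xi(Y)$. Degeneracy therefore confines $\mathcal A^*y$ to a null set. Since $\mathcal A^*$ is surjective, the second claim follows. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 5

We show that, near the solution, the successful states lie on a graph. Fubini's theorem then shows that they form a null set, as in the treatment of accidental zeros by Jenatton et al. (2011). We pull this set back through the iterations, as Lee et al. (2016) do for saddle points.

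Put $\mathcal H=\mathcal A^*\mathcal A$ and $B=\mathcal A^*y$. The first update in (2) is
$$W(D)=(\mathcal H+D^{-1})^{-1}B=D\,\Xi(D),\qquad \Xi(D)=\mathcal A^*(I+\mathcal AD\mathcal A^*)^{-1}y.$$
The map $\Xi$ is analytic on a neighborhood of the positive semidefinite cone, and we use $W(D)=D\,\Xi(D)$ there.

Let $r=\operatorname{rank}W^*$ and $n=d-r$. After an orthogonal change of row coordinates,
$$W^*=\begin{pmatrix}R_*V\\0\end{pmatrix},\qquad \Xi^*=\begin{pmatrix}V\\ \Xi_\perp\end{pmatrix},\qquad D^*:=\begin{pmatrix}R_*&0\\0&0\end{pmatrix},$$
where $R_*\succ0$, $VV^\top=I_r$ and $\Xi_\perp V^\top=0$. Since $W^*=D^*\Xi^*$, we have $\Xi(D^*)=\Xi^*$. By nondegeneracy, $G_*=\Xi_\perp\Xi_\perp^\top$ is positive definite and $\rho=\|\Xi_\perp\|<1$.

### C.1 Preimages of Null Sets

The analytic function $\det(W(D)W(D)^\top)$ is nonzero for $D\succ0$ near $D^*$, because $\Xi^*$ has rank $d$. Hence $W(D)$ has rank $d$ for almost every $D\succ0$.

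At such a point, perturb $D^{-1}$ in a symmetric direction $E\ne0$. Then $\dot W=-(\mathcal H+D^{-1})^{-1}(EW)$, so
$$\langle E,\dot WW^\top+W\dot W^\top\rangle=-2\langle EW,(\mathcal H+D^{-1})^{-1}(EW)\rangle<0.$$
Thus each map $D_{k-1}\mapsto D_k$ is a local diffeomorphism outside a null set, and its preimages of null sets are null. By induction, almost every $D_0$ produces iterates that all have rank $d$. Moreover, given null sets $\mathcal X_1,\mathcal X_2,\dots$, almost every $D_0$ satisfies $D_k\notin\mathcal X_k$ for all $k$.

### C.2 Local Coordinates

For $\Theta\in\mathbb R^{n\times r}$, define the orthogonal matrix
$$O(\Theta)=\begin{pmatrix}I&-\Theta^\top\\ \Theta&I\end{pmatrix}\begin{pmatrix}(I+\Theta^\top\Theta)^{-1/2}&0\\0&(I+\Theta\Theta^\top)^{-1/2}\end{pmatrix}.$$
By the inverse function theorem, the formula $D=O(\Theta)\operatorname{diag}(R,Z)O(\Theta)^\top$, with $R$ and $Z$ symmetric, defines analytic coordinates near $D^*$. We call $(\Theta,R,Z)=(0,R_*,0)$ the base point.

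Near this point, the leading $r$-dimensional left singular subspace of $W(D)$ is spanned by the first $r$ columns of $O(\Theta')$, where $\Theta'$ is analytic in $(\Theta,R,Z)$. Let $U_1,U_2$ be the two row blocks of $O(\Theta')^\top W(D)$. Then $U_1U_2^\top=0$, and the next weight matrix has coordinates
$$\Theta',\qquad R'=(U_1U_1^\top+\varepsilon^2I)^{1/2},\qquad Z'=(U_2U_2^\top+\varepsilon^2I)^{1/2}.$$
We need three properties of this update.

**(a)** *If $Z=0$, then $\Theta'=\Theta$.* Indeed, $W(D)=D\,\Xi(D)$ then has the same range as $D$.

**(b)** *We have $U_2=QZ\widehat\Xi$, where $Q$ and $\widehat\Xi$ are analytic in $(\Theta,R,Z)$, $Q$ is orthogonal, and $(Q,\widehat\Xi)=(I,\Xi_\perp)$ at the base point.*

Let $\Omega=O(\Theta)^\top O(\Theta')$, and let $\Xi_2$ be the lower block of $O(\Theta)^\top\Xi(D)$. The lower block of $O(\Theta)^\top W(D)$ is
$$Z\Xi_2=\Omega_{21}U_1+\Omega_{22}U_2.$$
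Put $U_1^+=U_1^\top(U_1U_1^\top)^{-1}$ and $\Gamma=\Xi_2U_1^+$. Then $\Omega_{21}=Z\Gamma$ and $\Omega_{22}U_2=Z\Xi_2(I-U_1^+U_1)$. Since $\Omega$ is orthogonal, the polar decomposition of $\Omega_{22}$ reads $\Omega_{22}=(I-Z\Gamma\Gamma^\top Z)^{1/2}Q^\top$. Expanding the inverse square root as a power series, and using $(Z\Gamma\Gamma^\top Z)^jZ=Z(\Gamma\Gamma^\top Z^2)^j$, we obtain (b) with
$$\widehat\Xi=(I-\Gamma\Gamma^\top Z^2)^{-1/2}\,\Xi_2\,(I-U_1^+U_1).$$

**(c)** *The block $R'$ is analytic in $(\Theta,R,Z,\varepsilon)$. At the base point with $\varepsilon=0$, the derivative $\partial R'/\partial R$ has spectral radius less than one.*

Analyticity follows from $U_1U_1^\top\succ0$. Let $F_1,\mathcal H_1,B_1$ be the restrictions of $F,\mathcal H,B$ to the first $r$ rows. When $\Theta,Z,\varepsilon$ vanish, $R'=a(x(R))$, where $x(R)=(\mathcal H_1+R^{-1})^{-1}B_1$ and $a(X)=(XX^\top)^{1/2}$. The derivatives of $a\circ x$ at $R_*$ and of $x\circ a$ at $X_*=R_*V$ have the same nonzero eigenvalues. Since
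$$x(a(X))=X-(\mathcal H_1+a(X)^{-1})^{-1}\nabla F_1(X)$$
and $\nabla F_1(X_*)=0$, the latter derivative is
$$I-(\mathcal H_1+R_*^{-1})^{-1}(\mathcal H_1+\mathcal K),$$
where $\mathcal K$ is the Hessian of the trace norm at $X_*$. Convexity and the majorization in Appendix A give $0\preceq\mathcal K\preceq R_*^{-1}$. All eigenvalues therefore lie in $[0,1)$, provided that $\mathcal H_1+\mathcal K\succ0$.

To check this, note that $\mathcal K$ is the derivative of the polar factor $a(X)^{-1}X$. If $\mathcal K\dot X=0$, differentiating the polar decomposition gives $\dot X=SV$ with $S$ symmetric. If also $\mathcal H_1\dot X=0$, then $t\mapsto F_1(X_*+tSV)$ is affine, hence constant, near zero. Uniqueness of $W^*$ forces $\dot X=0$.

### C.3 Successful States Lie on a Graph

Choose $\theta\in(\rho,1)$, and a norm on the $R$-coordinate in which the derivative in (c) has norm less than $\theta$. Fix a small compact convex product neighborhood $\mathcal V$ of the base point. We choose it so that, on $\mathcal V$ and for small $\varepsilon$:

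- $\|\partial R'/\partial R\|\le\theta$ and $\|\widehat\Xi\|\le\theta$;
- the matrices $G=\widehat\Xi\widehat\Xi^\top$ and $Q$ satisfy the assumptions of Lemma 8.

For $\delta>0$ and large $K$, let $\mathcal X_K$ be the Borel set of states $D_K\succeq0$ with $\|Z_K\|\le\delta$ whose trajectory from time $K$ stays in $\mathcal V$ and converges to $D^*$. Below, $C$ denotes constants that do not depend on $\delta$ or $K$.

Take two such trajectories with $R_K=\widetilde R_K$ and $Z_K=\widetilde Z_K$. Let $p_k,a_k,z_k$ be the distances between their $\Theta$-, $R$- and $Z$-coordinates, and set
$$u=\sup_{k\ge K}(p_k+a_k+z_k)<\infty,\qquad s_k=\|Z_k\|+\|\widetilde Z_k\|,\qquad s=\sum_{k\ge K}s_k.$$
By (b), $\|Z_{k+1}\|\le\theta\|Z_k\|+\varepsilon_{k+1}$, and likewise for $\widetilde Z$. Therefore
$$s\le\frac2{1-\theta}\Big(\delta+\sum_{k>K}\varepsilon_k\Big). \tag{5}$$

Define $f_{k+1}(Z)=Q(ZGZ+\varepsilon_{k+1}^2I)^{1/2}Q^\top$, with $Q$ and $G$ evaluated on the first trajectory at time $k$. Then $Z_{k+1}=f_{k+1}(Z_k)$. We use the inequality of Araki and Yamagami (1981),
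$$\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$
Applied to the matrices $[Q\widetilde Z_k\widehat\Xi,\ \varepsilon_{k+1}I]$, with $(Q,\widehat\Xi)$ evaluated on either trajectory, it gives
$$\|\widetilde Z_{k+1}-f_{k+1}(\widetilde Z_k)\|_F\le Cs_ku.$$
Telescoping and applying Lemma 8, we get $z_k\le C\sum_{j=K}^{k-1}\theta^{k-1-j}s_ju$. Hence $\sum_kz_k\le Csu$.

By (a), the analytic function $\Theta'-\Theta$ vanishes when $Z=0$. Its derivatives in $\Theta$ and $R$ are thus $O(\|Z\|)$, and
$$|p_{k+1}-p_k|\le C(z_k+s_ku).$$
Both trajectories converge to $D^*$, so $p_k\to0$. Summing from $k$ to infinity gives $p_k\le Csu$. Finally, $a_K=0$ and $a_{k+1}\le\theta a_k+C(p_k+z_k)$, so $a_k\le Csu$.

Altogether, $u\le Csu$. By (5), this forces $u=0$ when $\delta$ is small and $K$ is large. For each $(R,Z)$, the set $\mathcal X_K$ then contains at most one value of $\Theta$. Since $\Theta$ has dimension $rn>0$, Fubini's theorem shows that $\mathcal X_K$ is null.

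If $F(W_k)\to F^*$, boundedness and uniqueness give $W_k\to W^*$ and $D_k\to D^*$. Then $D_K\in\mathcal X_K$ for all large $K$. By Section C.1, this happens only for a null set of $D_0$. Since $F(W_k)$ has a limit, Theorem 3 follows. ∎

### C.4 Proof of Corollary 5

For summable schedules, apply Theorem 3. Otherwise, Proposition 1 gives $D_k\to D^*$, so that for large $k$,
$$\sigma_d(W_{k+1})\ge\varepsilon_k\,\sigma_d(\Xi(D_k))\ge\tfrac12\varepsilon_k\,\sigma_d(\Xi^*).$$
Convexity of $L$ and von Neumann's trace inequality give
$$F(W)-F^*\ge\|W\|_*-\langle\Xi^*,W\rangle\ge(1-\rho)\,\sigma_d(W).$$
Since $\sigma_d(\Xi^*)>0$ and $\sum_k\varepsilon_k=\infty$, the errors are not summable. ∎

## Appendix D. Proof of Proposition 4

For large $s$, set
$$\Sigma=s^{-2}\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad B=\operatorname{diag}(s,s^{-5}),\qquad L(W)=\tfrac12\|\Sigma^{1/2}W-\Sigma^{-1/2}B\|_F^2.$$
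Then $W(D)=(D^{-1}+\Sigma)^{-1}B=D\,\Xi(D)$, where $\Xi(D)=(I+\Sigma D)^{-1}B$. All iterates are invertible. The matrix $\Sigma^{-1/2}(I+\Sigma D)^{-1}\Sigma^{1/2}$ is a contraction, and $\Sigma$ has condition number less than $9$. Hence
$$\|\Xi(D)\|\le3s,\qquad\|W(D)\|\le3s^3,\qquad|\det W(D)|\le s^{-4}\det D. \tag{6}$$

As $s\to\infty$, the matrices $W_1/s$, $D_1/s$ and $W_2/s^2$ all tend to $c\,e_1e_1^\top$. Thus $F(W_2)-F(0)=-(c+o(1))s^3$. On the other hand, $F(W)-F(0)\ge-(s+1)\|W\|$ for all $W$. By (3), for large $s$ we get $\|W_k\|\ge cs^2/2$ for all $k\ge2$. We also have $\|W_1\|\ge1$.

Since $\|D_k\|\le4s^3$, the determinant bound in (6) gives $\sigma_2(W_{k+1})\le\sigma_2(D_k)/2$ for all $k\ge0$. Hence $\sigma_2(D_{k+1})\le\sigma_2(D_k)/2+\varepsilon_{k+1}$, and
$$\sum_{k\ge0}\sigma_2(D_k)\le2c+2\sum_k\varepsilon_k.$$

Let $P_k$ be the projector onto the leading left singular vector of $W_k$. By Lemma 7, $\sum_{k\ge1}\|P_{k+1}-P_k\|=O(1/s)$. Since $P_1\to e_1e_1^\top$, the second row of $W_k$ is $o(s^3)$, uniformly in $k$.

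In contrast, $W^*=\Sigma^{-1}(B-\Xi^*)$ with $\|\Xi^*\|\le1$, so $W^*/s^3\to(e_1+e_2)e_1^\top$. The relative error is therefore at least $1/\sqrt2-o(1)$, uniformly in $k$. ∎

## Appendix E. Proof of Theorem 6

We construct a spurious fixed point and show that it traps an open set of initializations. The estimates in Sections E.1 and E.2 hold with probability tending to one.

Let $q=\lceil100m/d\rceil=o(\sqrt d)$. Choose row coordinates in which the first $q$ rows of $W^\natural$ vanish, and let $\mathcal A_1$ be the restriction of $\mathcal A$ to these rows. It is independent of $y$.

### E.1 The Restricted Problem

Let $\mathcal N=\ker\mathcal A_1$, and let $X_0\in\mathbb R^{q\times d}$ be the solution of $\mathcal A_1X=y$ of least Frobenius norm. The direction of $X_0$ is uniform. Given this direction, $\mathcal N$ is a uniform subspace of $X_0^\perp$ of codimension $m-1$.

By homogeneity, we may assume in this subsection that $\|X_0\|_F^2=q$. Write the polar decomposition as $X_0=R_0V_0$, with $V_0V_0^\top=I_q$.

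The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $q^2=o(d)$ and $1/101\le m/(qd)\le1/100$, we obtain:

1. $\|\mathcal A_1^*\nu\|_F\ge0.8\sqrt{qd}\,|\nu|$ for all $\nu\in\mathbb R^m$.
2. $\zeta:=\|X_0-V_0\|_F=o(1)$.
3. $\|M\|_F\le20\operatorname{dist}(M,\mathcal N)$ for all $M$ in $\mathcal S=\{SV_0:S\in\mathbb R^{q\times q}\}$.

For the last item, note that $X_0\in\mathcal S\cap\mathcal N^\perp$. The space $\mathcal S\cap X_0^\perp$ has dimension $o(m)$, so the random projection onto $\mathcal N^\perp$ multiplies all its norms by $(1+o(1))\sqrt{m/(qd)}$.

Let $\bar X=\bar R\bar V$ be a polar decomposition of a trace norm minimizer on $X_0+\mathcal N$, and put $H=\bar X-X_0$. Since $H\perp X_0$,
$$\tfrac12\|\bar R^{1/2}(\bar V-V_0)\|_F^2=\|\bar X\|_*-\langle\bar X,V_0\rangle\le-\langle H,V_0-X_0\rangle\le\zeta\|H\|_F. \tag{7}$$
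Thus $J=\bar R(\bar V-V_0)$ satisfies $\|J\|_F^2\le2\zeta(2+\|H\|_F)\|H\|_F$. As $H-J\in\mathcal S$ and $H\in\mathcal N$, item 3 gives $\|H\|_F\le21\|J\|_F$. It follows that $\|H\|_F=o(1)$. Hence $\bar R\succ0$ and $\|\bar V-V_0\|_F=o(1)$.

Optimality now gives $\bar V=\mathcal A_1^*\nu$ for some $\nu$, and item 1 gives $|\nu|\le1.25/\sqrt d$.

The minimizer is unique. Indeed, any minimizer $X$ satisfies $\|X\|_*=\langle X,\bar V\rangle$. By the identity in (7), applied to $X$ and $\bar V$, we have $X-\bar X=S\bar V$ for some $S$. This matrix lies in $\mathcal N$ and is within $o(1)\|S\|_F$ of $SV_0$, so item 3 forces $S=0$.

We return to the original scale, and let $\bar W$ be $\bar X$ padded with zero rows.

### E.2 A Triangular Form

Let $\bar\Xi=\mathcal A^*\nu$ and $n=d-q$. The first $q$ rows of $\bar\Xi$ are $\bar V$. Let $\Xi_2$ be the $n\times n$ matrix obtained by restricting the other rows to $\ker\bar V$.

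Conditioning on $(\mathcal A_1,y)$ fixes only one coordinate of the lower block of each $A_i$, namely the one along $W^\natural$. Resampling these coordinates gives
$$\Xi_2=|\nu|(\Gamma+M),$$
where $\Gamma$ is standard Gaussian and $\|M\|_F=O(\sqrt m)=o(n)$. The empirical distribution of the singular values of $(\Gamma+M)/\sqrt n$ therefore converges to the quarter-circle law, with bounded second moment. The logarithm has mean $-1/2$ under this law. Bounding $\log x$ by $\log(x+\tau)$ and letting $\tau\downarrow0$, we get
$$\tfrac1n\log|\det\Xi_2|\le\log1.25-\tfrac12+o(1)<0.$$

The same convergence shows that the singular values of $\Xi_2$ are not all equal. They are almost surely nonzero. Indeed, the conditional law of $\Xi_2$ is Gaussian on an affine space of codimension at most one, and the determinant, being irreducible of degree $n\ge2$, does not vanish identically on such a space.

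We can thus choose $1>c_{q+1}>\dots>c_d>0$, close to the geometric mean of these singular values and with the same product, whose partial products are at most those of the singular values. Under this condition, there is a real triangular matrix with diagonal $(c_j)$ and the same singular values as $\Xi_2$ (Horn, 1954; Jiang et al., 2008).

After rotating the columns and the last $n$ rows, $\bar\Xi$ is therefore lower triangular with diagonal $(1,\dots,1,c_{q+1},\dots,c_d)$. Let $\bar P_j$ be the projector onto the first $j$ row coordinates.

### E.3 Trapping

We now fix the instance, on which all constants may depend. The update is $W(D)=D\,\Xi(D)$, with $\Xi(D)=\mathcal A^*(\mathcal AD\mathcal A^*)^{-1}y$. Since $\mathcal A_1$ is surjective, $\Xi$ is smooth near $\bar D=\operatorname{diag}(\bar R,0)$. Moreover, $\Xi(\bar D)=\bar\Xi$ is invertible and $W(\bar D)=\bar W$.

For $D\succ0$, let $P_j(D)$ be its leading spectral projector of rank $j$, and put
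$$g(D)=\max_{q\le j<d}\frac{\sigma_{j+1}(D)}{\sigma_j(D)},\qquad p(D)=\max_{q\le j<d}\|P_j(D)-\bar P_j\|.$$
Let $D'$ be the next weight matrix. For $q\le j\le d$, the normalized matrix $\Lambda^jD/\|\Lambda^jD\|$ is within $g(D)$ of $\Lambda^jP_j(D)$. Hence
$$\frac{\sigma_1(D')\cdots\sigma_j(D')}{\sigma_1(D)\cdots\sigma_j(D)}=\|\Lambda^j(P_j(D)\Xi(D))\|+O(g(D)).$$

As $\|D-\bar D\|$, $g(D)$ and $p(D)$ tend to zero, the right-hand side tends to $c_{q+1}\cdots c_j$. So $\sigma_j(D')/\sigma_j(D)\to c_j$ for $j>q$, while $\sigma_q(D')/\sigma_q(D)\to1$ by continuity. Together with Lemma 7, this provides $\delta>0$, $\kappa<1$ and $C$ such that
$$g(D')\le\kappa\,g(D),\qquad p(D')\le p(D)+Cg(D) \tag{8}$$
whenever the three quantities are at most $\delta$.

Consider the nonempty open set of $D_0\succ0$ on which the three quantities are less than a small $t>0$. Suppose they are at most $\delta$ up to time $k$. By (8), $g(D_{k+1})$ and $p(D_{k+1})$ are $O(t)$, uniformly in $k$. Together with (3), this gives
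$$\mathcal AW_{k+1}=y,\qquad\|W_{k+1}\|_*\le\|\bar W\|_*+O(t),\qquad\|(I-\bar P_q)W_{k+1}\|=O(t).$$
By compactness and uniqueness of $\bar X$, these conditions force $W_{k+1}$ to be arbitrarily close to $\bar W$ when $t$ is small, again uniformly in $k$. In particular $\|D_{k+1}-\bar D\|\le\delta$, which closes the induction.

All iterates are invertible, because $\Xi(D_k)$ is. They remain close to $\bar W$, which is nonzero and orthogonal to $W^\natural$. Since $\|\bar W-W^\natural\|_F>\|W^\natural\|_F$, the theorem follows. ∎

## Appendix F. Technical Lemmas

We begin with a bound on the rotation of singular subspaces.

**Lemma 7.** *Let $W=D\Xi$, with $D\succ0$ and $\sigma_j(W)>0$. Let $P$ and $P'$ be leading left singular projectors of rank $j<d$ of $D$ and $W$. Then*
$$\|P'-P\|\le\sigma_{j+1}(D)\,\|\Xi\|/\sigma_j(W).$$

**Proof.** The projectors have equal rank, so $\|P'-P\|=\|(I-P)P'\|\le\|(I-P)W\|/\sigma_j(W)$. Moreover, $\|(I-P)D\|=\sigma_{j+1}(D)$. ∎

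We now prove the contraction property used in Section C.3.

**Lemma 8.** *Let $G_*\succ0$ be an $n\times n$ matrix with $\|G_*\|=\rho^2$, and let $\rho<\theta<1$. There are $\eta,C_0>0$ with the following property. Let $G_k$ be symmetric and $Q_k$ orthogonal, with $\|G_k-G_*\|\le\eta$ and $\|Q_k-I\|\le\eta$, and let $\varepsilon_k\ge0$ be nonincreasing. Define*
$$f_k(Z)=Q_k(ZG_kZ+\varepsilon_k^2I)^{1/2}Q_k^\top.$$
*Then $f_l\circ\dots\circ f_1$ is $C_0\theta^l$-Lipschitz on the positive semidefinite cone, in Frobenius norm, for every $l$.*

**Proof.** We take $\eta$ small enough that $cI\preceq G_k\preceq I$ for some $c>0$. By continuity and convexity of the cone, it suffices to bound derivatives at positive definite points.

*Step 1: one update.* Let $Z'=(ZGZ+\varepsilon^2I)^{1/2}$ and $N=GZZ'^{-1}$. Then $N^\top N\preceq\|G\|I$. The derivative $H\mapsto H'$ of the update is determined by
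$$(H'-HN)Z'+Z'(H'-HN)^\top=0. \tag{9}$$
In an eigenbasis of $Z'$, with eigenvalues $z_i'$, this reads
$$H'_{ij}=\frac{z_j'(HN)_{ij}+z_i'(HN)_{ji}}{z_i'+z_j'}.$$
Hence $\|H'\|_F\le\sqrt{2\|G\|}\,\|H\|_F$, and each $f_k$ is $\sqrt2$-Lipschitz.

It therefore suffices to find $M$ and $\eta$ for which every composition of $M$ maps is $\theta^M$-Lipschitz. Conjugating the $k$-th state by $Q_k\cdots Q_1$ removes the $Q_k$ and changes the $G_k$ by $O(M\eta)$. Since $\eta$ is chosen after $M$, we may assume $Q_k=I$.

*Step 2: a monotone potential.* Consider a trajectory $Z_0,\dots,Z_M$, and choose for each state an orthonormal eigenbasis, ordered by decreasing eigenvalues. Let $\omega_{k,j}$ be the exterior product of the first $j$ eigenvectors of $Z_k$, and put
$$v_{k,j}(G)=\langle\omega_{k,j},(\Lambda^jG)\,\omega_{k,j}\rangle^{1/2}.$$
In the basis chosen for $Z_{k-1}=\operatorname{diag}(z_i)$, write the Cholesky factorization $G_k=CC^\top$, with $C$ lower triangular. Then $v_{k-1,j}(G_k)=C_{11}\cdots C_{jj}$. Define the *defect* $\beta_k$ of step $k$ by
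$$\beta_k^2=\sum_j\beta_{k,j}^2,\qquad\beta_{k,j}^2=\sum_{i>j}\Big(\frac{z_iC_{ij}}{z_jC_{jj}}\Big)^2.$$

Let $X=Z_{k-1}C$ and $x=\|\Lambda^jX\|$. The eigenbasis of $Z_k$ is an ordered left singular basis of $X$. So there is a unit vector $w$ with $(\Lambda^jX)w=x\,\omega_{k,j}$, and
$$v_{k,j}(G_k)\ge\langle\omega_{k,j},(\Lambda^jC)w\rangle=x\,\langle\omega_{k,j},(\Lambda^jZ_{k-1}^{-1})\,\omega_{k,j}\rangle\ge\frac x{z_1\cdots z_j}.$$
The minors of $X$ with columns $1,\dots,j$ and rows $1,\dots,j-1,i$, for $i\ge j$, lie in one column of $\Lambda^jX$. They give $x\ge X_{11}\cdots X_{jj}(1+\beta_{k,j}^2)^{1/2}$. Consequently,
$$v_{k,j}(G_k)\ge v_{k-1,j}(G_k)\,(1+\beta_{k,j}^2)^{1/2}.$$

The quantities $\log v_{k,j}$ are uniformly bounded, and they change by $O(\eta)$ when $G_k$ is replaced with $G_{k+1}$. Summing over $j$ and $k$ yields
$$\sum_{k=1}^M\log(1+\beta_k^2)\le c_0(1+M\eta), \tag{10}$$
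where $c_0$ depends only on $G_*$.

*Step 3: windows with small defects.* Fix $\theta_1\in(\rho,\theta)$, and an integer $\ell$ such that $(1+3\ell)^{2n}\rho^\ell<\theta_1^\ell$. We claim that there is $\beta>0$ with the following property. If $Z_0\succ0$ satisfies $Z_0\succeq\varepsilon_1I$, and if $\beta_k\le\beta$ and $\|G_k-G_*\|\le\beta$ for all $k\le\ell$, then the derivative of the first $\ell$ steps has norm at most $\theta_1^\ell$.

Suppose not, and take a sequence of counterexamples with $\beta\to0$. We work in the eigenbasis of $Z_0$ and pass to subsequences whenever bounded quantities need to converge. In this basis, all $G_k$ tend to a matrix $G\succ0$ of norm $\rho^2$.

Split the indices into consecutive blocks, cutting wherever the ratio of successive eigenvalues of $Z_0$ tends to zero. Let $s_a$ be the largest eigenvalue in block $a$, and let $S=\operatorname{diag}(s_aI)$. Thus $s_b/s_a\to0$ for $b>a$.

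Since $Z_{k-1}\succeq\varepsilon_kI$, we have $cZ_{k-1}^2\preceq Z_k^2\preceq2Z_{k-1}^2$. So $Z_kS^{-1}$ and its inverse are bounded, and we may assume
$$Z_kS^{-1}\to Y_k,\qquad\varepsilon_kS^{-1}\to E_k.$$
By symmetry of $Z_k$, the invertible matrix $Y_k$ is block upper triangular, with positive definite diagonal blocks. The matrix $E_k$ is scalar on the last block and zero elsewhere.

Write $Z_k=U\Delta U^\top$ in the chosen eigenbasis. The matrix $\Delta S^{-1}$ and its inverse are bounded, hence so are $SUS^{-1}$ and $SU^\top S^{-1}$. It follows that $U$ has a block diagonal limit. The identity $U^\top Z_kS^{-1}=(\Delta S^{-1})(SU^\top S^{-1})$ shows that this limit diagonalizes the diagonal blocks of $Y_k$.

Fix a step $k$, and write $Y=Y_{k-1}$, $Y'=Y_k$ and $E=E_k$. Rotate within the blocks to the limiting eigenbasis of $Z_{k-1}$, so that each $Y_{aa}$ is diagonal. Since the defect tends to zero, each diagonal block $C_{aa}$ of the limiting Cholesky factor is diagonal as well. The update gives
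$$Y'^\top Y'=(C^\top Y)^\top(C^\top Y)+E^2.$$
Comparing successive Schur complements, we find $(Y'_{aa})^2=(C_{aa}Y_{aa})^2+E_{aa}^2$. Hence $Y'_{aa}$ is diagonal. The limit of $N$ is
$$N=GYY'^{-1}=Y^{-\top}(Y'^\top-E^2Y'^{-1}).$$
It is block lower triangular, its diagonal blocks are diagonal, and $\|N\|\le\rho$.

Now divide block $(b,a)$ of (9) by $s_a$, for $b\ge a$, and pass to the limit. We find that $(H'-HN)Y'$ is block upper triangular with skew-symmetric diagonal blocks. Thus $H'-HN$ is block upper triangular, and
$$H'_{ba}=H_{ba}N_{aa}+\sum_{e>a}H_{be}N_{ea}\qquad(b>a),$$
while
$$\Big(H'_{aa}-H_{aa}N_{aa}-\sum_{e>a}H_{ae}N_{ea}\Big)Y'_{aa}\quad\text{is skew-symmetric.}$$

Decompose the space of symmetric matrices into at most $2n$ orthogonal components, as follows. For each $a$, in decreasing order, take first the blocks $(b,a)$ with $b>a$ together with their transposes, and then the block $(a,a)$. This decomposition is invariant under rotations within blocks, so it is the same for all $k$.

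By the last two displays, each limiting derivative is triangular with respect to this decomposition. On an off-diagonal component, its diagonal part is right multiplication by $N_{aa}$. On a block $(a,a)$, it multiplies each entry by a convex combination of two diagonal entries of $N_{aa}$. The diagonal part therefore has norm at most $\rho$. By Step 1, the strictly triangular part has norm at most $3\rho$.

In the product of the $\ell$ limiting derivatives, all terms with at least $2n$ strictly triangular factors vanish. The product thus has norm at most $(1+3\ell)^{2n}\rho^\ell<\theta_1^\ell$. This contradiction proves the claim.

*Step 4: conclusion.* Take $M=1+h\ell$ and $\eta\le\min\{\beta,1/M\}$. After the first step, $Z_k\succeq\varepsilon_{k+1}I$ always holds. Split the remaining steps into $h$ windows of length $\ell$. By (10), at most $h_0=2c_0/\log(1+\beta^2)$ windows contain a defect larger than $\beta$, and $h_0$ does not depend on $h$. The derivative of the $M$ steps therefore has norm at most
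$$(\sqrt2)^{1+\ell h_0}\,\theta_1^{\ell(h-h_0)},$$
which is less than $\theta^M$ for large $h$. ∎
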